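# Parallel AI Agent Collaboration with a Bounded Loss: Tight Rates Beyond Fractional Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents edit a shared solution in parallel, a coordinator must decide which of their individually verified edits to keep. Li, Demidovich, and Richtárik showed that fractional coloring retains a $1/\chi_f(G)$ fraction of the verified gain, and that this fraction is optimal. Under local-progress and block error-bound conditions with combined constant $\nu$, their method needs $O((\chi_f(G)/\nu)\log(1/\varepsilon))$ rounds. We determine how far these guarantees can be improved when the loss has range at most $R$ and each factor involves at most $r$ blocks. For one round, we find the exact worst-case retained gain as a function of $r$, $R$, and the total verified gain. Over many rounds, under the same two conditions, evaluating one random subset of the proposals per round reaches expected error $\varepsilon R$ in $O(r^4/(\nu^2\varepsilon))$ rounds on every dependency graph. Our main result is a matching lower bound for coordinators that assemble solutions from proposed edits. Over graphs with clique number at most $r$ and fractional chromatic number at most $\chi$, the optimal worst-case number of rounds is

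$$\Theta\!\left(\frac{\chi}{\nu}\log\Big(1+\frac{r^4}{\varepsilon\,(r^4+\nu\chi)}\Big)\right)$$

for integers $2\le r\le\chi$, $\nu\le 1/2$, and $\varepsilon$ below an absolute constant. When error is measured against the summed ranges of the factors, such as the total weight of a test suite, $r^4$ becomes $r^2$.

## 1 Introduction

A team of agents can propose many improvements to a shared artifact at once. Each proposal is easy to test alone, but the team benefits only from those that can be applied together. Li, Demidovich, and Richtárik [1] formalized this step as *verified proposal integration*. Their coordinator applies either an independent set of the dependency graph $G$ or the union of all proposals. Its guaranteed progress is inversely proportional to the fractional chromatic number $\chi_f(G)$.

For example, suppose that $m$ modules send their traffic to one server while a second server is idle. Every agent finds that moving its own module improves the balance. Applying all the edits overloads the second server instead. All modules interact, so an independent set contains one edit, and the coordinator needs order $m$ rounds. Yet a random half of the edits would almost solve the task immediately.

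The tightness theorem of [1] appears to rule out a general improvement of this kind. Its hard instances, however, have conflict penalties far larger than any attainable gain. In the example, as in any task that counts failed checks, the possible damage is bounded. We ask how much faster collaboration can be when error is measured against that bound.

**Contributions.**

- We determine the exact one-round guarantee in terms of the total verified gain, the range $R$ of the loss, and the factor size $r$. It is tight even on graphs with clique number $r$ (Section 3).
- Under the convergence assumptions of [1], we show that replacing the full union by a randomly thinned union adds a polynomially decaying factor to the geometric rate. This factor does not depend on $\chi_f(G)$ or on the number of blocks (Section 4).
- We construct instances on which this combined rate is optimal up to absolute constants. The bound holds with exact agents, unlimited evaluations, and reuse of old proposals. It covers every error-bound constant $\mu\le1/2$, and every $\mu\le1$ when $r\ge4$ (Sections 5–6).

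**Related work.** The model and the geometric rate come from [1]. Ilin and Richtárik [2] also consider a coordinator that checks all combinations of proposals. They express its rate through a realized number of colors, which they bound for pairwise losses by coloring the conflicts of the current round. In the example above, every two proposals conflict, so that bound is still of order $m$. Parallel coordinate descent has guarantees governed by factor size, but these use smoothness and convexity [3]. Our losses are arbitrary functions on finite sets.

Applying each local improvement with some probability is the idea behind the distributed stochastic algorithm [4]. It has been analyzed for network games with degree-dependent probabilities [5]. Bonnans et al. [6] give a randomized Frank–Wolfe method for smooth convex functions of an aggregate. Our upper bound is a Frank–Wolfe argument, and its $1/(\nu^2K)$ form matches known rates for quasar-convex functions [7, 8]. What we add is that the verified-integration model supplies the required curvature bound, and that the resulting rate is optimal.

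The one-round analysis combines symmetrization with Markov's inequalities, following Nisan and Szegedy [9]. Filmus et al. [10] proved the sharp $r^2$ bound on the sensitivity of a bounded polynomial of degree $r$, with a Chebyshev example. This corresponds to one endpoint of our retention curve. The interpolation argument giving the rest of the curve is classical in style [11].

The lower bound borrows three ideas. The collision penalty is a discrete form of the squared norm in the Frank–Wolfe lower bound [12]. Revealing one level per round follows Nesterov's chain construction [13]. Random sparsification followed by deletion of short cycles comes from [14, 15]. The new ingredient is a loss built from order statistics, which combines these features with a global block error bound and attains the fourth power of $r$.

## 2 Problem Formulation

**Blocks and objective.** We use the model of [1]. An artifact is a point $x=(x_1,\dots,x_m)$ in a product $\mathcal X$ of finite sets, and $F:\mathcal X\to\mathbb R$ is its loss. Replacing block $b$ by $y$ gives $(x_{-b},y)$. Define

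$$\Delta(x)=F(x)-\min F,\qquad D_b(x)=F(x)-\min_yF(x_{-b},y).$$

For a real function $f$, write $\operatorname{osc}f=\max f-\min f$.

**Assumption 1 (Bounded factorization).** We have $F=\sum_e\ell_e$, where each factor $\ell_e$ depends on a known set of at most $r$ blocks, with $r\ge2$. The coordinator knows a positive bound of one of two kinds:

$$\text{(a)}\ \ \operatorname{osc}F\le R,\qquad\qquad\text{(b)}\ \ \sum_e\operatorname{osc}\ell_e\le B.$$

Every instance has such bounds, since $\mathcal X$ is finite. If $F$ counts failed checks, $B$ can be the number of checks. Case (a) is more general because it allows large factors to cancel.

The dependency graph $G$ joins two blocks when they share a factor. Each factor's scope is a clique. Thus any bound $\omega(G)\le r$ on the clique number also bounds the factor size.

**Verified proposals.** In each round, agents propose block values against a common artifact $x$. Proposals that do not improve $x$ alone are discarded. For $A\subseteq[m]$, let $x^A$ apply the retained proposals for the blocks in $A$. The gain of $A$ and the total verified gain are

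$$v(A)=F(x)-F(x^A),\qquad S=\sum_bv(\{b\}).$$

Theorem 1 of [1] provides a *safe candidate*, obtained from an independent set, with gain at least $S/\chi_f(G)$.

**Local progress.** Let $x^k$ be the artifact after $k$ rounds, with $x^0$ deterministic. Let $\mathcal H_k$ be the history at that point, and let $S_k$ be the total verified gain of the next proposals.

**Assumption 2 (Local progress).** For some $a\in(0,1]$ and every $k$, we have $\mathbb E[S_k\mid\mathcal H_k]\ge a\sum_bD_b(x^k)$.

**Assumption 3 (Block error bound).** For some $\mu\in(0,1]$ and every $k$, we have $\sum_bD_b(x^k)\ge\mu\Delta(x^k)$ almost surely.

Assumption 2 is what the solver-quality and assignment conditions of [1] yield, with $a$ their coverage factor. An *exact agent* returns a minimizer of $F$ over its block. Assigning one to every block gives $a=1$.

## 3 Verified Integration with a Bounded Loss

The example from the introduction has binary blocks and loss

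$$F(x)=\Big(1-\frac2m\sum_bx_b\Big)^2,\tag{1}$$

where $m$ is a multiple of four. Here $r=2$, $R=1$, and $\chi_f(G)=m$. The useful subsets are neither independent sets nor the full union, which suggests sampling them.

**Random thinning.** Let $A_p$ contain each block independently with probability $p$, and set $P(p)=\mathbb E\,v(A_p)$. In the two cases of Assumption 1, respectively, define

$$Q=\tfrac23r^4R\qquad\text{and}\qquad Q=2r^2B.$$

We use the Markov brothers' inequalities [11]. If a polynomial $q$ of degree at most $r$ satisfies $|q|\le1$ on $[-1,1]$, then on that interval

$$|q'|\le r^2,\qquad |q''|\le r^2(r^2-1)/3.\tag{2}$$

**Proposition 1 (Thinned union).** *Under Assumption 1, $P$ is a polynomial of degree at most $r$ with $P(0)=0$ and $P'(0)=S$. Moreover, $S\le Q$ and $P(S/Q)\ge S^2/(2Q)$.*

*Proof.* Give each block its own inclusion probability. The expected value of a factor is multilinear in at most $r$ of these probabilities, so $\deg P\le r$. At zero, the partial derivative of the expected gain for block $b$ is $v(\{b\})$. Hence $P'(0)=S$.

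In case (a), $P$ maps $[0,1]$ into an interval of length $R$. Rescaling (2) gives $S\le r^2R\le Q$ and $|P''|\le Q$ on $[0,1]$.

In case (b), each factor affects at most $r$ singleton gains, so $S\le rB\le Q$. A mixed second derivative of the expected value of $\ell_e$ is an average of second differences, each of absolute value at most $2\operatorname{osc}\ell_e$. Summing over ordered pairs of blocks and over factors gives $|P''|\le2r(r-1)B\le Q$.

In both cases $P(p)\ge Sp-Qp^2/2$. Take $p=S/Q$. ∎

**Exact retention.** On $[0,\pi/(2r)]$, define

$$s_r(\varphi)=\frac r2\sin(2r\varphi)\cot\varphi,\qquad s_r(0)=r^2.$$

Both $\sin(2r\varphi)/\varphi$ and $\varphi\cot\varphi$ are nonnegative and strictly decreasing, so $s_r$ decreases continuously from $r^2$ to $0$. We may therefore define an increasing function $\Phi_r:[0,r^2]\to[0,1]$ by

$$\Phi_r(s_r(\varphi))=\cos^2(r\varphi).$$

For pairwise factors, this is $\Phi_2(s)=\frac14(\sqrt{1+2s}-1)^2$.

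**Theorem 2 (Gain retention with bounded range).** *Under Assumption 1(a), every collection of verified proposals satisfies $S\le r^2R$ and*

$$\max_Av(A)\ge R\,\Phi_r(S/R).$$

*Proof.* Scale so that $R=1$, and put $v^\star=\max_Av(A)\in[0,1]$. If $v^\star=0$, then $S=0$. Otherwise write $v^\star=\cos^2(r\varphi)$ with $0\le\varphi<\pi/(2r)$. On $[0,1]$ we have $v^\star-1\le P\le v^\star$.

Let $T_r$ be the Chebyshev polynomial, so $T_r(\cos t)=\cos rt$, and define

$$P_\varphi(p)=\cos^2(r\varphi)-T_r\big(\sqrt{1-p}\,\cos\varphi\big)^2.\tag{3}$$

Since $T_r^2$ is even, $P_\varphi$ is a polynomial of degree $r$. It satisfies $P_\varphi(0)=0$ and $P_\varphi'(0)=s_r(\varphi)$. The points

$$p_j=1-\frac{\cos^2(j\pi/(2r))}{\cos^2\varphi},\qquad j=1,\dots,r,$$

satisfy $0<p_1<\dots<p_r=1$. At $p_j$, the polynomial $P_\varphi$ equals $v^\star$ for odd $j$ and $v^\star-1$ for even $j$.

For any $q$ of degree at most $r$ with $q(0)=0$, Lagrange interpolation gives

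$$q'(0)=\sum_{j=1}^r\frac{q(p_j)}{p_j}\prod_{i\ne j}\frac{p_i}{p_i-p_j}.$$

The $j$th product has sign $(-1)^{j-1}$. For $q=P_\varphi-P$, every term is therefore nonnegative. Thus $S\le s_r(\varphi)$, and applying $\Phi_r$ finishes the proof. ∎

For $r=2$, the theorem reads $S\le2v^\star+2\sqrt{v^\star R}$. When $\chi_f(G)\ge2$, a pairwise instance that retains only a $1/\chi_f(G)$ fraction must thus have range at least $(\chi_f(G)/2-1)^2v^\star$. The large range of the hard instances in [1] is unavoidable.

**Removing large cliques.** Our hard instances are easiest to describe on a complete graph. The next lemma transfers them to graphs of clique number at most $r$, by replacing each block with a row of $n$ blocks.

Let $\Sigma$ be a finite alphabet with a distinguished symbol $\star$. Given an array $z\in\Sigma^{[m]\times[n]}$, let $X\in\Sigma^m$ consist of one uniformly random entry from each row, chosen independently. Let $\rho(z)$ be the fraction of entries of $z$ that differ from $\star$.

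**Lemma 3 (Sparsification).** *Let $2\le r\le m$ and $\eta>0$. There are $n$, $Z>0$, and families $\mathcal E_I$, indexed by the $r$-subsets $I\subseteq[m]$, with the following properties. Each member of $\mathcal E_I$ consists of one position from each row in $I$, and:*

1. *the graph joining positions that lie in a common member has clique number at most $r$ and is $m$-colorable;*
2. *for every $I$, every $z$, and every $g:\Sigma^I\to[-1,1]$ with $g(\star,\dots,\star)=0$,*

$$\Big|\frac1Z\sum_{e\in\mathcal E_I}g(z_e)-\mathbb E\,g(X_I)\Big|\le\eta\,\rho(z).$$

The proof is in Appendix A.1. For $f=\sum_If_I$ with $f_I(\star,\dots,\star)=0$, define the *lift* $\tilde f$ by

$$\tilde f(z)=\frac1Z\sum_I\sum_{e\in\mathcal E_I}f_I(z_e)=\mathbb E f(X)+O(\eta)\rho(z).\tag{4}$$

The implied constant depends only on the functions $f_I$. The factor $\rho(z)$ will let us preserve the error bound arbitrarily close to an optimum.

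**Theorem 4 (Tightness of bounded-range retention).** *Let $r\ge2$, $s\in(0,r^2]$, and $\varepsilon>0$. There is an instance with $\omega(G)\le r$, $\operatorname{osc}F\le1$, and $S\ge s-\varepsilon$ in which no subset of the proposals gains more than $\Phi_r(s)+\varepsilon$.*

*Proof.* Choose $\varphi$ with $s_r(\varphi)=s$. On $\{0,1\}^m$, let $f(x)=-P_\varphi(\frac1m\sum_bx_b)$. This is a sum of nonconstant monomials, each involving at most $r$ blocks. Lift it with $\star=0$, start from $z=0$, and let every block propose the value $1$.

By (3) and (4), every subset gain is within $O(\eta)$ of the interval $[\Phi_r(s)-1,\Phi_r(s)]$. Each of the $mn$ singleton gains equals $(mP_\varphi(1/m)+O(\eta))/(mn)$, and $mP_\varphi(1/m)\to s$ as $m\to\infty$. Take $m$ large and then $\eta$ small, so that all singleton gains are positive. Dividing the loss by $1+O(\eta)$ gives the required instance. ∎

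**One round of the method.** The following rule replaces the full union in the optimistic rule of [1] by the thinned union. It uses the same number of evaluations.

> **Algorithm 1: Thinned integration**
> 1. Collect and verify proposals against $x^k$, and compute $S_k$.
> 2. Form the safe candidate.
> 3. Form a second candidate by applying each retained proposal independently with probability $S_k/Q$.
> 4. Let $x^{k+1}$ be the candidate with the smaller loss.

## 4 Global Convergence of Thinned Integration

The thinned candidate has the better guarantee when the verified gain is large, and the safe candidate when it is small. The rate reflects both.

**Theorem 5 (Combined convergence rate).** *Suppose Assumptions 1–3 hold along the trajectory of Algorithm 1. For all integers $K_1,K_2\ge0$,*

$$\mathbb E\,\Delta(x^{K_1+K_2})\le\Big(1-\frac{\mu a}{\chi_f(G)}\Big)^{K_2}\frac{\Delta(x^0)}{1+K_1(\mu a)^2\Delta(x^0)/(2Q)}.$$

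*Proof.* Write $E_k=\mathbb E\Delta(x^k)$. Assumptions 2 and 3 give $\mathbb ES_k\ge\mu aE_k$. The accepted artifact is at least as good as either candidate. The safe guarantee, Proposition 1, and Jensen's inequality therefore give

$$E_k-E_{k+1}\ge\max\Big\{\frac{\mu a}{\chi_f(G)}E_k,\ \frac{(\mu a)^2}{2Q}E_k^2\Big\}.$$

As long as $E_{k+1}>0$, the second bound implies $1/E_{k+1}-1/E_k\ge(\mu a)^2/(2Q)$. Use this for $K_1$ rounds and the first bound for the remaining $K_2$. ∎

Taking $K_1=0$ recovers the rate of [1]. Taking $K_2=0$ gives $\mathbb E\Delta(x^K)\le2Q/((\mu a)^2K)$ on every graph.

Returning to (1), suppose the server loads differ by $d\ge2$. At least $m/2$ blocks can each gain $4(d-1)/m^2\ge2d/m^2$. Since $\Delta=d^2/m^2\le d/m$, we may take $\mu=1$. With exact agents and $x^0=0$, the optimistic rule moves one module per round and needs $m/4$ rounds to reach loss $1/4$. Algorithm 1 reaches that expected loss within 64 rounds for every $m$.

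## 5 A Matching Lower Bound

Markov's inequality is attained only by special polynomials. One might therefore hope that the worst case of Proposition 1 cannot recur in every round, or that a coordinator with memory can avoid it. We show that neither improves the rate.

**Admissible coordinators.** Call a block value *available* if it occurs in $x^0$ or has been returned by an agent. A *proposal-based* coordinator builds its artifacts from available values. In one round, it may send any number of such artifacts, each with a designated block, to agents working in parallel. It then chooses the next artifact. It may randomize, evaluate $F$ without limit, and accept increases in the loss.

This class includes Algorithm 1, the rules of [1] with proposal reuse, and the best-combination rule of [2].

**Theorem 6 (Tightness of the combined rate).** *There are absolute constants $0<c\le1\le C$ with the following property. Let $2\le r\le\chi$ and $K\ge0$ be integers. Let $\mu\in(0,1]$, with $\mu\le1/2$ if $r\le3$. For each of the cases*

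$$\text{(a)}\ \ \operatorname{osc}F\le1,\ \ \Gamma=r^4,\qquad\qquad\text{(b)}\ \ \sum_e\operatorname{osc}\ell_e\le1,\ \ \Gamma=r^2,$$

*there is an instance whose graph is $\chi$-colorable with $\omega(G)\le r$, and which satisfies $\sum_bD_b(x)\ge\mu\Delta(x)$ at every artifact. On this instance, every proposal-based coordinator using exact agents has*

$$\Delta(x^k)\ge\frac{c\,e^{-C\mu k/\chi}}{1+\mu^2k/\Gamma},\qquad0\le k\le K.\tag{5}$$

**The pairwise construction.** Blocks take *levels* in $\{0,\dots,M\}$, and $\psi$ is a decreasing function with $\psi(M)=0$. For $r=2$, the underlying loss is

$$f(x)=\binom m2^{-1}\sum_{b<b'}\Big(\psi(\min\{x_b,x_{b'}\})+\mathbf 1[x_b=x_{b'}<M]\Big).\tag{6}$$

A block benefits from passing all the others, but gains nothing by going further. With a slight preference for low levels, agents therefore reveal at most one new level per round.

Suppose one level is worth $\delta$, and many blocks are spread evenly over $J$ levels. Passing the others gives total verified gain of order $J\delta$, and escaping ties gives order $1/J$. The sum is at least of order $\sqrt\delta$ for every $J$. The error bound thus permits $\delta$ as small as order $(\mu\Delta)^2$.

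For larger $r$, we concentrate the loss on roughly the highest $m/r^2$ blocks. Every block can still join this group, which multiplies the verified gain by order $r^2$. The value of a level can then be reduced by order $r^4$. The next lemma, proved in Appendix A.2, supplies the weights.

**Lemma 7 (Rank weights).** *Let $2\le r\le m$ and $c_1=2^{-15}$. There are weights $w_t,u_t$ for $t\in[m]$ and positive integers $L,h$ with $L+h\le m$ that have the following properties. Write*

$$W_t=(m-t+1)w_t,\qquad U_t=2u_t+(m-t)(u_t-u_{t+1}),$$

*where $U_m=2u_m$.*

1. *On $[m]$, $w_t$ and $u_t$ are polynomials in $t$ of degrees at most $r-1$ and $r-2$.*
2. *We have $w_1=0$, $w_t>0$ for $t\ge2$, and $\sum_tw_t=1$. The $u_t$ are nonnegative and nonincreasing, and $\sum_t(t-1)u_t=1$.*
3. *For $t>L$, we have $W_t\ge\frac23\sum_{s\ge t}w_s$.*
4. *For $L<t\le L+h$, we have $W_t\ge c_1m/h$ and $U_t\ge c_1m/h^3$.*
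5. *We have $m/h\ge\min\{r^2,m\}/128$.*

*For $r=2$, the weights are $u_t=1/\binom m2$ and $w_t=(t-1)u_t$.*

**The general loss.** Fix $M\ge1$ and $\bar\mu\in(0,3/5]$. Put $c_2=(c_1/20)^2$ and

$$\alpha=\frac{\bar\mu}{c_2m},\qquad\beta=\Big(\frac{\bar\mu h}{m}\Big)^2,\qquad\psi(j)=\frac{c_2e^{-\alpha j}}{1+\beta j}\ \ (j<M),\qquad\psi(M)=0.$$

For $1\le j<M$, we have

$$\frac{\psi(j-1)}{\psi(j)}=e^\alpha\Big(1+\frac{\beta}{1+\beta(j-1)}\Big)\ge1+\alpha+\frac{\beta\psi(j)}{c_2}.\tag{7}$$

Sort $x\in\{0,\dots,M\}^m$ as $y_1\ge\dots\ge y_m$. Let $\tau_t$ count the ranks $s<t$ with $y_s=y_t<M$, and define

$$f(x)=\sum_tw_t\psi(y_t)+\sum_tu_t\tau_t.\tag{8}$$

For $r=2$, this is (6). By property 2, the loss vanishes at $x^\star=(M,\dots,M)$, is positive elsewhere, and satisfies

$$\psi(\max_bx_b)\le f(x)\le2.\tag{9}$$

Call a function of levels *flat* if, whenever all arguments but one are at most some $k\ge0$, its value is the same for all levels greater than $k$ of the remaining argument.

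**Lemma 8 (Flat factorization).** *We can write $f=\sum_If_I$ over the $r$-subsets $I\subseteq[m]$, where each $f_I$ depends only on $x_I$, is flat, and vanishes at $(M,\dots,M)$.*

*Proof.* Let $n_j=\sum_b\mathbf 1[x_b\ge j]$. The blocks at level $j$ occupy ranks $n_{j+1}+1,\dots,n_j$, so

$$f(x)=\sum_{j<M}\ \sum_{t=n_{j+1}+1}^{n_j}\big(w_t\psi(j)+u_t(t-1-n_{j+1})\big).$$

By property 1, each inner sum is a polynomial of total degree at most $r$ in $(n_j,n_{j+1})$. Expanding shows that $f$ is a sum of functions of at most $r$ blocks.

A block strictly above all others has rank one and is tied with none. Since $w_1=0$, the function $f$ is flat. For $I\subseteq[m]$, put

$$g_I(x_I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f(x_{I'},0),$$

where blocks outside $I'$ are set to zero. Each $g_I$ is flat, and inclusion–exclusion gives $f=\sum_Ig_I$. If $|I|>r$, every term in the expansion of $f$ omits a block of $I$, so $g_I=0$. Assign each remaining $g_I$ to an $r$-set containing $I$, and subtract its value at $x^\star$. The subtracted constants sum to $f(x^\star)=0$. ∎

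**The error bound.** For any function $g$ of levels, define

$$\mathcal Dg(x)=\sum_b\big(g(x)-g(x_{-b},M)\big).$$

Applied to a loss, this is a lower bound on $\sum_bD_b(x)$. Unlike that sum, it is linear in the loss.

**Lemma 9 (Global error bound).** *For every $x$, we have $\mathcal Df(x)\ge\bar\mu f(x)$.*

*Proof.* **An exact formula.** For $t\ge2$, put $\delta_t=\psi(y_t)-\psi(y_{t-1})\ge0$. Moving the block of rank $i$ to level $M$ gives the sorted list $(M,y_1,\dots,y_{i-1},y_{i+1},\dots,y_m)$. The loss decreases by

$$\sum_{t=2}^iw_t\delta_t+\sum_{t<i}(u_t-u_{t+1})\tau_t+u_i\tau_i+\sum_{t>i}u_t\mathbf 1[y_t=y_i<M].$$

Summing over $i$ yields

$$\mathcal Df(x)=\sum_{t\ge2}W_t\delta_t+\sum_tU_t\tau_t,\tag{10}$$

in which every term is nonnegative.

**Reduction to one rank.** Let $\zeta=\psi(y_L)$. Every rank $s$ satisfies $\psi(y_s)\le\zeta+\sum_{L<t\le s}\delta_t$. Property 3, the bound $u_t\le U_t/2$, and (10) give

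$$f(x)\le\zeta+\sum_{t>L}\delta_t\sum_{s\ge t}w_s+\sum_tu_t\tau_t\le\zeta+\tfrac32\mathcal Df(x).$$

Since $\frac32\bar\mu\le\frac9{10}$, it suffices to prove $\mathcal Df(x)\ge10\bar\mu\zeta$. This is immediate if $y_L=M$, so assume $y_L<M$.

**Drops and ties.** Among the ranks $L<t\le L+h$, let $J$ count the *drops*, meaning the ranks with $y_t<y_{t-1}$. At a drop, the level $j=y_{t-1}$ satisfies $1\le j<M$ and $\psi(j)\ge\zeta$. By (7),

$$\delta_t\ge\psi(j-1)-\psi(j)\ge\delta:=\frac1{c_2}\Big(\frac{\bar\mu\zeta}m+\Big(\frac{\bar\mu\zeta h}m\Big)^2\Big).$$

The other $h-J$ ranks form at most $J+1$ runs of consecutive ranks. The $i$th rank of a run has $\tau_t\ge i$, so a run of length $l$ contributes at least $l^2/2$ to $\sum_t\tau_t$. Cauchy–Schwarz, property 4, and (10) now give

$$\mathcal Df(x)\ge\frac{c_1m}h\Big(J\delta+\frac{(1-J/h)^2}{2(J+1)}\Big).$$

There are three cases.

- If $J\ge h/2$, the right side is at least $c_1m\delta/2\ge c_1\bar\mu\zeta/(2c_2)$.
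- If $J=0$, it is at least $c_1/2\ge c_1\bar\mu\zeta/(2c_2)$, because $\bar\mu\zeta\le c_2$.
- If $1\le J<h/2$, the bracket is at least $J\delta+1/(16J)\ge\sqrt\delta/2$. The right side is then at least $c_1\bar\mu\zeta/(2\sqrt{c_2})$.

Each bound is at least $10\bar\mu\zeta$ by the choice of $c_2$. ∎

**Proof of Theorem 6.**

*Case (a) with $\mu\le1/2$.* Take $m=\chi$, $M=K+1$, and $\bar\mu=6\mu/5$. Lift the factorization from Lemma 8 with $\star=M$. When $r=2$, use the factorization (6), whose factors are also flat and vanish at $(M,M)$. Add a small preference for low levels:

$$F(z)=\tilde f(z)-\frac\eta{mn}\sum_{i\in[m]\times[n]}(M-z_i).$$

The added factors are unary. By Lemma 3, the graph is $\chi$-colorable and has clique number at most $r$.

The operator $\mathcal D$ acts factor by factor, and each $\mathcal Df_I$ vanishes at $(M,\dots,M)$. The added term and its image under $\mathcal D$ have absolute value at most $\eta M\rho(z)$. Applying (4) to $f$ and to $\mathcal Df$ therefore gives

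$$F(z)=\mathbb Ef(X)+O(\eta)\rho(z),\qquad\mathcal DF(z)=\mathbb E\,\mathcal Df(X)+O(\eta)\rho(z).$$

We have $\Pr(X\ne x^\star)\ge\rho(z)$, and $f$ has a positive minimum away from $x^\star$. For sufficiently small $\eta$, both errors are thus at most $(\mu/10)\mathbb Ef(X)$ in absolute value for every $z$. Lemma 9 gives

$$0.9\,\mathbb Ef(X)\le F(z)\le1.1\,\mathbb Ef(X),\qquad\mathcal DF(z)\ge1.1\mu\,\mathbb Ef(X)\ge\mu F(z).\tag{11}$$

Hence $\min F=0$, $\operatorname{osc}F\le3$, and the error bound holds everywhere.

Start with all blocks at level zero. Suppose an agent receives an artifact whose levels are at most $k<M$. By flatness, all levels above $k$ give the same value of $\tilde f$. The added term makes level $k+1$ strictly better than every higher level. An exact agent therefore returns a level at most $k+1$. By induction, all values available after $k$ rounds are at most $k$. Equations (9) and (11) give

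$$\Delta(x^k)\ge0.9\,\psi(k)=\frac{0.9\,c_2e^{-\alpha k}}{1+\beta k},\qquad k\le K.$$

Here $\alpha=O(\mu/\chi)$. Property 5 gives $\beta\le C'(\mu^2/r^4+\mu/\chi)$ for an absolute constant $C'\ge1$, so

$$1+\beta k\le C'(1+\mu^2k/r^4)\,e^{C'\mu k/\chi}.$$

Dividing $F$ by three proves (5).

When $r=2$, this instance also has $\sum_e\operatorname{osc}\ell_e\le1$. Indeed, Lemma 3 with $z=0$ and $g$ the indicator of the zero pattern gives $|\mathcal E_I|\le(1+\eta)Z$. Before division by three, the factor ranges therefore sum to at most $2(1+\eta)+\eta M$, which is at most three for small $\eta$.

*The remaining cases.* Given one of the instances above, replace each block by a group of $q$ blocks, and evaluate the loss at the groupwise maxima. This preserves the ranges of the loss and of all factors. It multiplies the clique number and the number of colors by at most $q$.

Setting any member of a group to $M$ sets its maximum to $M$. Thus $\mathcal DF$, and with it the constant in (11), is multiplied by $q$. Exact agents still reveal at most one level per round, so the lower bound on $\Delta(x^k)$ is unchanged.

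For case (b), take $q=\lfloor r/2\rfloor\ge r/3$. Start from the instance with $(r,\chi,\mu)$ replaced by $(2,\lfloor\chi/q\rfloor,\mu/q)$. The hypotheses ensure $\lfloor\chi/q\rfloor\ge2$ and $\mu/q\le1/2$. Bound (5) follows from

$$\frac{\mu/q}{\lfloor\chi/q\rfloor}\le\frac{2\mu}\chi,\qquad\frac{(\mu/q)^2}{2^4}\le\frac{\mu^2}{r^2}.$$

For case (a) with $\mu>1/2$ and $r\ge4$, take $q=2$ and start from the parameters $(\lfloor r/2\rfloor,\lfloor\chi/2\rfloor,\mu/2)$. This changes only the absolute constants. ∎

## 6 Optimal Number of Rounds

Consider all instances and agents satisfying Assumptions 1–3 with $\omega(G)\le r$, $\chi_f(G)\le\chi$, and $\mu a\ge\nu$. Let $K_\varepsilon$ be the fewest rounds in which a subset-selecting coordinator can guarantee expected error at most $\varepsilon R$ in case (a), or $\varepsilon B$ in case (b). As before, $\Gamma=r^4$ or $\Gamma=r^2$, respectively.

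**Corollary 10 (Round complexity).** *Let $2\le r\le\chi$ be integers. Let $\nu\in(0,1]$, with $\nu\le1/2$ if $r\le3$, and let $0<\varepsilon\le c/2$. Then, with absolute implied constants,*

$$K_\varepsilon=\Theta(K^\star),\qquad K^\star=\frac\chi\nu\log\Big(1+\frac\Gamma{\varepsilon(\Gamma+\nu\chi)}\Big).$$

*Proof.* Put $\theta=\nu/\chi$, $\sigma=\nu^2/\Gamma$, and $V(t)=(1+\sigma/\theta)(e^{\theta t}-1)$. The function $V$ is convex and increasing, with $V(0)=0$ and $V(K^\star)=1/\varepsilon$. Since $V(1)\le(\theta+\sigma)e^\theta<2$, we have $K^\star\ge1$. The inequalities $e^y-1\le ye^y\le e^{2y}-1$ for $y\ge0$ give

$$1+V(t)\le e^{\theta t}(1+\sigma t)\le1+V(2t).\tag{12}$$

The initial gap is at most $R$ in case (a) and at most $B$ in case (b). In both cases, Theorem 5 bounds the normalized expected error by $e^{-\theta K_2}/(1+\sigma K_1/4)$. By (12), it suffices to take $K_2=\lceil K^\star\rceil$ and $K_1=4K_2$. Thus $K_\varepsilon\le10K^\star$.

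Conversely, apply Theorem 6 with $\mu=\nu$, $K=K_\varepsilon$, and an exact agent on every block. By (12), we have $\varepsilon\ge c/(1+V(2CK))$, so $V(2CK)\ge c/(2\varepsilon)$. Convexity gives $V(4CK/c)\ge1/\varepsilon$. Hence $K\ge cK^\star/(4C)$. ∎

The formula locates the point at which coloring stops being the best strategy. When $\chi\le\Gamma/\nu$, it has order $(\chi/\nu)\log(1/\varepsilon)$, so the rate of [1] is optimal even with a bounded loss. When $\chi\ge\Gamma/(\nu\varepsilon)$, it has order $\Gamma/(\nu^2\varepsilon)$, independently of $\chi$.

## 7 Conclusion

A bound on the loss limits how badly verified proposals can interfere. One random subset per round exploits this limit and gives a convergence rate independent of the fractional chromatic number. Together with the safe candidate, it attains the optimal worst-case number of rounds in the parameter range of Corollary 10. Exhaustive evaluation and proposal reuse can improve that number by at most a constant factor.

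The lower bound is a worst case over graphs with given clique and chromatic bounds, and particular graphs may be easier. It uses exact agents, so it establishes optimality in the product $\mu a$ rather than for every pair $(\mu,a)$. Its alphabets grow with the horizon, and its constants are far from optimized. The case $\mu>1/2$ with $r\le3$ is not covered.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Let $d=\log^2n$ and $Z=dn$. For each $I$, include each of the $n^r$ possible members in $\mathcal E_I$ independently with probability $dn^{1-r}$. All parameters other than $n$ are fixed.

**Pattern counts.** Fix $\gamma\in(0,1]$, a set $I$, a pattern $\xi\in\Sigma^I$ other than $(\star,\dots,\star)$, and an array $z$ with $s\ge1$ entries different from $\star$. The number of $e\in\mathcal E_I$ with $z_e=\xi$ is binomial with mean $Z\Pr(X_I=\xi)\le sd$. By Bernstein's inequality, it differs from its mean by more than $\gamma sd$ with probability at most $2e^{-\gamma^2sd/3}$.

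There are at most $(mn|\Sigma|)^s$ such arrays. Since $d/\log n\to\infty$, a union bound over $s$, $z$, $I$, and $\xi$ shows that no such deviation occurs, with probability tending to one.

**Short cycles.** Consider the bipartite incidence graph between positions and sampled members. Delete every member lying on a cycle of length four or six.

Suppose a position lies in more than three deleted members. Then two distinct short cycles each contain a member through that position. Their $j\le6$ members form a connected family whose incidence graph has at least two cycles. The family therefore covers at most $j(r-1)-1$ positions. The expected number of such families is

$$\sum_{j\le6}O\big(n^{j(r-1)-1}(dn^{1-r})^j\big)=O(d^6/n)\to0.$$

For large $n$, we may thus fix a sample in which all pattern counts are accurate and each position loses at most three members.

Every counted member contains one of the $s$ positions different from $\star$. Deletion therefore changes each count by at most $3s$. After division by $Z$, the error for each pattern is at most $(\gamma+3/d)m\rho(z)$. Summing over at most $|\Sigma|^r$ patterns proves property 2 for small $\gamma$ and large $n$. When $s=0$, both sides vanish.

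**Cliques.** The rows give an $m$-coloring. After deletion, two adjacent positions lie in a unique member $e$. A common neighbor outside $e$ would create an incidence cycle of length four or six. Every clique with at least two positions is therefore contained in one member. ∎

### A.2 Proof of Lemma 7

Let $d=\lfloor\min\{r/8,\sqrt m/2\}\rfloor$.

**The case $d\le1$.** Here $\min\{r^2,m\}<256$. Take

$$u_t=\binom m2^{-1},\qquad w_t=(t-1)u_t,\qquad L=\lfloor m/2\rfloor,\qquad h=\lceil m/4\rceil.$$

Properties 1 and 2 are immediate. Since $2\le m/h\le4$, property 5 holds. For $t>L$, we have $t-1\ge(m-1)/2$, so

$$\frac{W_t}{\sum_{s\ge t}w_s}=\frac{2(t-1)}{(m-1)+(t-1)}\ge\frac23.$$

For $L<t\le L+h$, we have $w_t\ge1/m$ and $m-t+1\ge m/4$. Hence $W_t\ge1/4\ge m/(16h)$ and $U_t\ge4/m^2\ge m/(16h^3)$.

**The case $d\ge2$.** We use the Jackson-type kernel

$$\phi(s)=\Big(\frac{1-T_d(1-2s/d^2)}{2s}\Big)^4,\qquad0\le s\le d^2,$$

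a polynomial of degree $4d-4$. We have $T_d(1)=1$, $T_d'(1)=d^2$, and $|T_d|\le1$ on $[-1,1]$. Taylor's theorem and (2) give

$$0\le\phi(s)\le\min\{1,s^{-4}\}\ \text{ on }[0,d^2],\qquad\phi(s)\ge(1-s/3)^4\ \text{ on }[0,3].$$

In particular, $\frac12\le\int_0^1\phi\le1$, $\int_1^{d^2}\phi\le\frac13$, and $\int_2^3\phi\ge\frac1{405}$. Define

$$\kappa(s)=\int_s^{d^2}\phi\ \Big/\int_0^{d^2}\phi.$$

This polynomial has degree $4d-3$ and decreases strictly from one to zero on $[0,d^2]$. The preceding estimates give

$$\kappa(s)\le\min\{1,s^{-3}\},\qquad\kappa(1)\le\tfrac12,\qquad\kappa(2)\ge\tfrac1{540},\qquad-\kappa'\ge\tfrac1{108}\ \text{ on }[0,2].\tag{13}$$

Put $H=m/d^2\ge4$, $L=\lceil H\rceil$, and $h=\lfloor H/2\rfloor$. Then $H/4\le h\le H/2$ and $L+h\le2H\le m/2$. With $\kappa_t=\kappa((t-1)/H)$, define

$$w_t=\frac{\kappa_t(1-\kappa_t)}{\sum_{s=1}^m\kappa_s(1-\kappa_s)},\qquad u_t=\frac{\kappa_t}{\sum_{s=1}^m(s-1)\kappa_s}.$$

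The degrees are $8d-6\le r-1$ and $4d-3\le r-2$, which gives property 1. Property 2 holds because $1=\kappa_1>\kappa_2>\dots>\kappa_m>0$. For $t>L$, we have $\kappa_t\le1/2$. Thus $w_t$ is nonincreasing on those ranks, which gives property 3.

By (13), the denominators of $w_t$ and $u_t$ are at most

$$\int_0^\infty\min\{1,H^3/y^3\}\,dy=\tfrac32H\qquad\text{and}\qquad\int_0^\infty\min\{H,H^3/y^2\}\,dy=2H^2,$$

respectively. For $L<t\le L+h$, we have $\kappa_t(1-\kappa_t)\ge1/1080$, $\kappa_t-\kappa_{t+1}\ge1/(108H)$, and $m-t\ge m/2$. Using $H\le4h$, we obtain

$$W_t\ge\frac m{3240H}\ge\frac{c_1m}h,\qquad U_t\ge\frac m{432H^3}\ge\frac{c_1m}{h^3}.$$

This is property 4. Finally, $d\ge\frac12\min\{r/8,\sqrt m/2\}$, so $m/h\ge2d^2\ge\min\{r^2,m\}/128$. ∎
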